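# A sharp error bound for monotone inclusions with Gaussian-perturbed data and nonzero multiplier, and linear convergence of forward-reflected-backward splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inclusions $0\in F(x,y)+(M^\top y,\;b-Mx)$ on $\mathbb R^n\times\mathbb R^m$, where $F$ is an arbitrary monotone operator. They include the optimality conditions of regularized regression and of linearly constrained convex programs. Only the data $M$ and $b$ are perturbed, by independent Gaussian noise with standard deviations $\sigma$ and $\sigma R$. We consider solutions with $\|x^*\|\le R$ and with $\|y^*\|$ in a prescribed interval $[S,2S]$, $S>0$. Outside an event of probability $O((\sqrt m+\sqrt n)/(\sigma t))$, every such solution satisfies a local relative error bound with constant $t$. The estimate is uniform in $F$ and sharp up to an absolute factor. It can fail if $y^*=0$ or if either source of noise is removed.

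It follows that two-step inertial forward-reflected-backward splitting converges linearly to such solutions, at an explicit rate and without strong monotonicity. In particular, least squares with normalized data and any norm penalty dominating the Euclidean norm has smoothed iteration complexity $\mathrm{poly}(m,n,1/\sigma,1/\lambda,1/\delta)\log(1/\varepsilon)$. Here $\lambda$ is the penalty weight, $\delta$ the failure probability and $\varepsilon$ the relative accuracy. No sparsity or sample-size assumption is made.

**Keywords:** Monotone inclusion; Splitting algorithms; Error bound; Smoothed analysis; Regularized regression

## 1 Introduction

All spaces in this paper are Euclidean. Our starting point is the problem

$$\text{find }x^*\in\mathbb R^n\text{ with }\quad 0\in Tx^*:=Ax^*+Bx^*+Cx^*,\tag{1}$$

where $A$ is maximal monotone, $B$ is monotone and Lipschitz, and $C$ is cocoercive. In learning problems the data enter through

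$$Cx=M^\top Q(Mx-b),\tag{2}$$

with a design matrix $M\in\mathbb R^{m\times n}$, targets $b\in\mathbb R^m$ and a loss gradient $Q$. The Lasso, for instance, has $A=\lambda\partial\|\cdot\|_1$, $B=0$ and $Q=I$.

Problem (1) can be solved by the forward-backward-half forward method [9] or by the forward-reflected-backward method of Malitsky and Tam [16],

$$x^{k+1}=J_{\gamma A}\big(x^k-2\gamma Bx^k+\gamma Bx^{k-1}-\gamma Cx^k\big),\qquad J_{\gamma A}=(I+\gamma A)^{-1}.\tag{3}$$

The paper [1] adds two-step inertia and self-adaptive step sizes to (3), and gives a linear rate when $A$ is strongly monotone. Its experiments, a fused Lasso and an extreme learning machine, both lack this property. In both, however, the matrix is generated at random. This suggests a question: *can randomness in the data take the place of strong monotonicity?*

A linear rate follows from an error bound

$$\|x-x^*\|\le K\|p\|\qquad(p\in Tx),\tag{4}$$

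so the issue is the size of $K$. Polyhedral problems have error bounds relative to the solution set [15], but their constants can be arbitrarily large. For the nuclear norm, such a bound may fail altogether [24]. Statistical analyses give linear rates down to the noise level when there are enough samples for the structure of the signal [2, 18]. For general maximal monotone operators, Rockafellar [20] uses Mignot's theorem [17] to obtain linear convergence for almost every *shift* of the right-hand side. That result is qualitative, and a shift adds a linear term to the objective, so a shifted Lasso need not be a Lasso. Quantitative uses of random perturbations appear in [8, 11, 12].

Perturbing the matrix preserves the form of the problem. For linear systems, Sankar, Spielman and Teng [21] proved

$$\mathbb P\big(\|(M_0+\sigma G)^{-1}\|\ge t\big)\le 2.35\,\frac{\sqrt n}{\sigma t},\tag{5}$$

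where $G$ is a standard Gaussian $n\times n$ matrix. Polynomial bounds are also known for the length of the smoothed Lasso path [14], for a restarted primal–dual method on random linear programs [23], and for the error bound of smoothed matrix games [6]. The last result, due to Anagnostides and Sandholm, is the closest to ours. These three arguments use polyhedral structure.

We prove an estimate of the same order as (5) for every inclusion

$$0\in F_{M,b}(x,y):=F(x,y)+(M^\top y,\;b-Mx)\tag{6}$$

with $F$ monotone. Problem (1)–(2) is the case $F(x,y)=(Ax+Bx)\times Q^{-1}y$.

**Our Contributions.**

- Theorem 3.3 bounds the error-bound constant of (6), at solutions with nonzero multiplier, when only $M$ and $b$ are perturbed. It requires no smoothness, polyhedrality or complementarity. Proposition 3.4 shows that its order is optimal.
- Theorem 3.8 and Section 4 turn this into linear rates for the algorithm of [1]. The applications include norm-regularized least squares and general convex problems $\min f(x)+\ell(Mx-b)$.

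The difficulty is that the variable $x$ receives no independent shift. The term $M^\top y^*$ resembles one, but $y^*$ depends on $M$, and the solution is not a monotone function of the data. We work instead with the rank-one matrix $y^*x^{*\top}$. A deformation of the data built from this matrix is injective, and its Jacobian controls the sensitivity of the solution.

Two tools are borrowed. Volume estimates for monotone maps are due to Alberti and Ambrosio [3]; see also [8]. Pointwise Lipschitz estimates through Gaussian semigroups come from Ambrosio, Bruè and Trevisan [4], and the use of Hopf's maximal inequality for this purpose from Shaposhnikov [5].

**Organization.** Section 2 collects standard facts. Section 3 states the results, Section 4 applies them, and Section 5 concludes. The main proofs are in the Appendix.

## 2 Preliminaries

We write $a\lesssim b$ when $a\le cb$ for an absolute constant $c$. Linear maps carry the operator norm. The data space $\Omega=\mathbb R^{m\times n}\times\mathbb R^m$ carries the entrywise Euclidean norm.

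Let $\xi$ be a standard Gaussian vector. The Gaussian width of a bounded set $X\subset\mathbb R^n$ is $w(X)=\mathbb E\sup_{x\in X}\langle x,\xi\rangle$. It is at most $\sqrt n$ for the Euclidean unit ball and at most $\sqrt{2\log 2n}$ for the $\ell_1$ unit ball. The Ornstein–Uhlenbeck semigroup and its maximal function are

$$U_sf(\omega)=\mathbb E f\big(e^{-s}\omega+\sqrt{1-e^{-2s}}\,\xi\big),\qquad \mathcal Mf=\sup_{\tau>0}\frac1\tau\int_0^\tau U_sf\,ds.$$

**Lemma 2.1** ([10, Chapters 20–25]; [3] for (iii)).

(i) A monotone operator with nonempty domain in a closed convex set $D$ has a maximal monotone extension with domain in $D$.

(ii) A maximal monotone $F$ has closed graph and remains maximal when a monotone Lipschitz map is added. For $\lambda>0$, $(F+\lambda I)^{-1}$ is everywhere defined and Lipschitz.

(iii) A monotone operator has at most one value at almost every point.

**Lemma 2.2.** Let $f$ be a Lipschitz function and $N$ a Lipschitz vector field. Under the standard Gaussian measure:

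(i) $\mathbb E\langle N(\xi),\xi\rangle=\mathbb E\operatorname{tr}DN(\xi)$.

(ii) $\mathbb E e^{s(f-\mathbb Ef)}\le e^{s^2\operatorname{Lip}(f)^2/2}$.

(iii) $\mathbb E|f-\mathbb Ef|\le2\,\mathbb E\|\nabla f\|$ and $\mathbb E|U_sf-f|\le2\sqrt s\,\mathbb E\|\nabla f\|$.

(iv) $\mathbb P(\mathcal M\psi>t)\le\mathbb E\psi/t$ for bounded measurable $\psi\ge0$.

(v) $\mathbb E\sup_{x\in X}\|Gx\|\lesssim w(X)+\sqrt m$ if $X$ lies in the unit ball and $G$ is a standard Gaussian $m\times n$ matrix.

Parts (i) and (ii) are Gaussian integration by parts and concentration. Part (iv) is Hopf's maximal ergodic inequality [13], and (v) is Chevet's inequality [22]. Part (iii) follows from the Maurey–Pisier estimate [19]: for an independent copy $\xi'$ and $\vartheta\ge0$,

$$\mathbb E|f(\xi\cos\vartheta+\xi'\sin\vartheta)-f(\xi)|\le\vartheta\sqrt{2/\pi}\;\mathbb E\|\nabla f\|.$$

**Lemma 2.3.** If $0\prec H\preceq I$, $H'\succeq0$ and $W^\top=-W$, then $\det(H+H'+W)\ge(1+\|W\|^2)\det H$.

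*Proof.* For $\tau\ge0$, the inverse of $H+\tau H'+W$ has positive definite symmetric part. Hence

$$\tfrac{d}{d\tau}\log\det(H+\tau H'+W)=\operatorname{tr}\big((H+\tau H'+W)^{-1}H'\big)\ge0,$$

and we may take $H'=0$. The skew matrix $W'=H^{-1/2}WH^{-1/2}$ satisfies $\|W'\|\ge\|W\|$. Its nonzero eigenvalues are conjugate imaginary pairs, so $\det(I+W')\ge1+\|W'\|^2$. ∎

## 3 Main results

**Assumption 3.1.**

(i) $M=M_0+\sigma_1G$ and $b=b_0+\sigma_2g$, where $M_0,b_0$ are fixed, $\sigma_1,\sigma_2>0$, and all entries of $G$ and $g$ are independent standard Gaussians.

(ii) $X\subset\mathbb R^n$ is a fixed nonempty subset of the ball $\{\|x\|\le R\}$, where $R>0$.

We put

$$\sigma=\min\{\sigma_1,\sigma_2/R\},\qquad \kappa=w(X)/R+\sqrt m\ \le\ \sqrt n+\sqrt m.$$

The central estimate concerns a normalized problem. For $z=(x,y)$ and $\omega=(G,g)\in\Omega$, let

$$\Phi(z)\omega=(G^\top y,\;g-Gx).\tag{7}$$

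**Lemma 3.2.** Let $R=1$, let $X$ be closed and convex, and put $D=X\times\{\|y\|\le1\}$. Let $F$ be maximal and strongly monotone, with domain in $D$. Denote by $z(\omega)=(x(\omega),y(\omega))$ the zero of $F+\Phi(\cdot)\omega$. For $t\ge2$ and all $\omega$ outside a set of Gaussian measure $\lesssim\kappa/t$,

$$\|z(\omega+\zeta)-z(\omega)\|\lesssim t\|\zeta\|\tag{8}$$

whenever $\|y(\omega)\|\ge1/8$ and $\|y(\omega+\zeta)\|\ge1/8$.

The constants do not depend on the modulus of strong monotonicity, which allows us to remove that hypothesis.

**Theorem 3.3.** There is an absolute constant $c_0$ with the following property. Let Assumption 3.1 hold, let $F$ be any monotone operator on $\mathbb R^n\times\mathbb R^m$, and let $S,t>0$. Outside an event of probability at most

$$\frac{c_0\,\kappa}{\sigma t},$$

every solution of (6) with $x^*\in X$ and $S\le\|y^*\|\le2S$ satisfies

$$\min\Big\{1,\ \frac{\|x-x^*\|}{R}+\frac{\|y-y^*\|}{S}\Big\}\le t\Big(\frac{\|p\|}{S}+\frac{\|q\|}{R}\Big)\tag{9}$$

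for all $(x,y)\in X\times\mathbb R^m$ and all $(p,q)\in F_{M,b}(x,y)$.

**Proposition 3.4.** Let $X$ be the ball of radius $R$, and let $M_0=0$, $b_0=0$ and $\sigma_1=\sigma_2/R=\sigma$. For all $m,n,S$ there is a maximal monotone $F$ such that, for every $t>0$, the conclusion of Theorem 3.3 fails with probability

$$\gtrsim\min\Big\{1,\frac{\sqrt m+\sqrt n}{\sigma t}\Big\}.$$

**Remark 3.5.** The nonzero multiplier and both sources of noise are needed. In each example below the residual vanishes to third order at the solution, so no finite $t$ works. Here $N_E$ denotes the normal cone to $E$.

(a) *Zero multiplier.* Take $m=n=1$ and $F(x,y)=\{x^3\}\times N_{\{0\}}(y)$, with any $M$ and $b$.

(b) *No noise in $M$.* Take $M=0$ and $F(x,y)=\{x^3\}\times N_{\{1\}}(y)$, with any $b$.

(c) *No noise in $b$.* Take $n=2$, $m=1$, $b=0$ and $F(x,y)=(Jx,(y-1)^3)$, where $J$ is rotation by $\pi/2$. For every $M$ we have $F_{M,0}(yJM^\top,y)=(0,(y-1)^3)$.

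We now return to three operators. The multiplier becomes the loss gradient at the solution, which for least squares is the residual.

**Corollary 3.6.** Let Assumption 3.1 hold. Let $A,B,Q$ be fixed monotone operators, with $B,Q$ single-valued, and let $C$ be given by (2). Fix $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every solution $x^*\in X$ of (1) with $\|Q(Mx^*-b)\|\ge\rho$ satisfies (4) for all $x\in X$, with

$$K=\frac{4c_0\,\big(w(X)+R\sqrt m\big)}{\sigma\rho\,\delta}.\tag{10}$$

The remaining step is deterministic.

**Assumption 3.7.**

(i) $A$ is maximal monotone, $B$ is monotone and $L_1$-Lipschitz, and $C$ is $1/L_2$-cocoercive. We allow $L_2=0$ when $C=0$.

(ii) $\alpha\ge0$, $\beta\le0$, $\theta\in[0,1]$, $\mu>0$ and $\gamma_1>0$ satisfy

$$\eta:=1-3\alpha-3|\beta|-2\mu-\tfrac12\gamma_1L_2(1+\theta)^2>0.$$

The parameter conditions in Assumption 3.2 and Algorithm 1 of [1] imply (ii).

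**Algorithm 1** (inertial forward-reflected-backward method of [1]).

1. Set $x^{-1}=x^0=x^1$ and $\gamma_0=\gamma_1$.
2. For $k\ge1$, compute

$$\begin{aligned}u^k&=x^k+\alpha(x^k-x^{k-1})+\beta(x^{k-1}-x^{k-2}),\\ v^k&=x^k+\theta(x^k-x^{k-1}),\\ x^{k+1}&=J_{\gamma_kA}\big(u^k-\gamma_k(Bx^k+Cv^k)-\gamma_{k-1}(Bx^k-Bx^{k-1})\big),\\ \gamma_{k+1}&=\min\Big\{\gamma_k,\ \frac{\mu\|x^{k+1}-x^k\|}{\|Bx^{k+1}-Bx^k\|}\Big\}.\end{aligned}\tag{11}$$

A quotient with zero denominator is read as $+\infty$. Thus $\gamma_k\ge\gamma:=\min\{\gamma_1,\mu/L_1\}$.

**Theorem 3.8.** Let Assumption 3.7 hold and let $x^*$ solve (1). There are constants $c=c(\mu,\eta)\in(0,1]$ and $\Gamma=\Gamma(\mu,\eta,\gamma_1L_1)$, with $\Gamma=4$ when $\gamma_1L_1\le\mu$, for which the following holds. The iterates lie in the ball $\|x-x^*\|^2\le\Gamma\|x^1-x^*\|^2$. If (4) holds on this ball, then:

(i) For every $k\ge1$,

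$$\|x^k-x^*\|^2\le\Gamma\Big(1+\frac{c}{(1+K/\gamma)^2}\Big)^{1-k}\|x^1-x^*\|^2.$$

(ii) If $\gamma_1L_1\le\mu$ and $N\ge25K/\gamma$, the average $\bar x=\frac1N\sum_{k=2}^{N+1}x^k$ satisfies $\|\bar x-x^*\|\le\frac12\|x^1-x^*\|$.

**Remark 3.9.** The *restarted method* starts again from $\bar x$ every $\lceil25K/\gamma\rceil$ steps. It reaches relative accuracy $\varepsilon\le1/2$ in $O((1+K/\gamma)\log(1/\varepsilon))$ iterations. Restarting averages under an error bound is an established device [7], and the energy in our proof is adapted from [1, 16]. The new ingredient is the bound on $K$.

## 4 Applications

### 4.1 Regularized least squares

Consider

$$\min_x\ \tfrac12\|Mx-b\|^2+\lambda\mathcal N(x),\tag{12}$$

where $\mathcal N$ is a norm with $\mathcal N(x)\ge\|x\|$. Examples are the $\ell_1$ norm, the group Lasso norm, the nuclear norm, and the $\ell_1$ norm plus total variation. We take $A=\lambda\partial\mathcal N$, $B=0$ and $Q=I$, with fixed parameters satisfying Assumption 3.7 for $L_2=4$.

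**Corollary 4.1.** Let $\|M_0\|\le1$, $\|b_0\|\le1$, $\lambda\in(0,1]$ and $\delta,\varepsilon\in(0,1/2]$. Let Assumption 3.1(i) hold with

$$\sigma_1=\sigma_2\le\tfrac12\big(\sqrt m+\sqrt n+\sqrt{2\log(4/\delta)}\big)^{-1}.$$

With probability at least $1-\delta$, the restarted method, started at $0$, reaches $\|x-x^*\|\le\varepsilon\|x^*\|$ for a minimizer $x^*$ of (12) within

$$O\Big(\frac{\sqrt m+\sqrt n}{\sigma_1\lambda^3\delta}\,\log\frac1\varepsilon\Big)$$

iterations. Algorithm 1 without restarts does so with the first factor squared.

*Proof.* We have $\mathbb E\|G\|\le\sqrt m+\sqrt n$ [22]. By concentration, $\|M\|\le2$ and $\|b\|\le2$ with probability at least $1-\delta/2$.

If $0$ is a minimizer, the iterates stay there. Otherwise, let $x^*$ be a minimizer and $y^*=Mx^*-b$. Optimality gives $\langle-M^\top y^*,x^*\rangle=\lambda\mathcal N(x^*)\ge\lambda\|x^*\|$, so $\|y^*\|\ge\lambda/2$. Comparison with the objective at $0$ gives $\|x^*\|\le2/\lambda$.

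The ball in Theorem 3.8 therefore lies in $X=\{\|x\|\le6/\lambda\}$. Apply Corollary 3.6 with $\rho=\lambda/2$, $\sigma=\sigma_1\lambda/6$ and failure probability $\delta/2$. ∎

The matrix $M_0$ may be any normalized hidden-layer matrix of an extreme learning machine, including one with repeated columns.

For the box-constrained fused Lasso of [1], Corollary 3.6 applies to perturbed data with $X$ equal to the box, provided the loss gradient at the solution has norm at least $\rho$. When $X$ is an $\ell_1$ ball, the constant (10) depends on the number of features only through $\sqrt{\log 2n}$.

### 4.2 Nonsmooth losses and constraints

Let $f$ and $\ell$ be proper, closed and convex, and consider

$$\min_x\ f(x)+\ell(Mx-b).\tag{13}$$

This covers basis pursuit, nuclear norm minimization and conic programs with a fixed objective. The optimality system is (6) with $F=\partial f\times\partial\ell^*$. In the variables $(\tilde x,\tilde y)=(x/R,y/S)$ it has the form (1), with

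$$A(\tilde x,\tilde y)=\frac{\partial f(R\tilde x)}S\times\frac{\partial\ell^*(S\tilde y)+b}R,\qquad B(\tilde x,\tilde y)=(M^\top\tilde y,-M\tilde x),\qquad C=0.$$

We use $\gamma_1=\mu/\|M\|$ and fixed admissible $\alpha,\beta,\theta,\mu$.

**Corollary 4.2.** Let Assumption 3.1(i) hold. Fix $R,S>0$ and $\delta,\varepsilon\in(0,1/2]$, and put $\sigma=\min\{\sigma_1,\sigma_2/R\}$. With probability at least $1-\delta$ the following holds. If the optimality system has a solution with $\|x^*\|\le R$ and $S\le\|y^*\|\le2S$, then the restarted method, started at $0$, reaches $\|x-x^*\|/R+\|y-y^*\|/S\le\varepsilon$ within

$$O\Big(\Big(1+\frac{\|M\|(\sqrt m+\sqrt n)}{\sigma\delta}\Big)\log\frac1\varepsilon\Big)$$

iterations. The implied constant does not depend on $f$ or $\ell$.

*Proof.* The scaled solution has norm at most $\sqrt5$. The ball in Theorem 3.8 thus has radius at most $2\sqrt5$, and $\|x\|\le6R$ on it. Theorem 3.3, with $X=\{\|x\|\le6R\}$, gives (4) on this ball in the scaled variables, with $K\lesssim(\sqrt m+\sqrt n)/(\sigma\delta)$. ∎

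## 5 Conclusion

At solutions with nonzero multiplier, Gaussian noise in $M$ and $b$ gives every inclusion of the form (6) an error bound whose tail has the same order as in (5). This yields linear convergence of forward-reflected-backward splitting without strong monotonicity.

The results are finite-dimensional and concern the perturbed instance. The tail estimate is sharp, but we do not claim that the iteration counts are. Random features without added Gaussian noise are not covered, and are a natural next question.

## Appendix

### Proof of Lemma 3.2

The adjoint of (7) is $\Phi(z)^*(a,a')=(ya^\top-a'x^\top,\ a')$. For $z\in D$, its norm is at least $\|a'\|$ and at least $\|y\|\|a\|-\|a'\|$. Hence

$$\tfrac13\|y\|\,\|v\|\le\|\Phi(z)^*v\|\le\sqrt3\,\|v\|\qquad(z\in D,\ v\in\mathbb R^{n+m}).\tag{14}$$

In particular, $\Phi(z)$ is surjective when $y\ne0$.

Let $\lambda>0$ be a modulus of strong monotonicity of $F$, and write $z=z(\omega)$, $z'=z(\omega')$. Since $\langle(\Phi(z)-\Phi(z'))\omega,z-z'\rangle=0$, we have

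$$\langle\Phi(z')(\omega-\omega'),\,z-z'\rangle\le-\lambda\|z-z'\|^2.\tag{15}$$

Thus $z(\cdot)$ is Lipschitz.

Consider a point of differentiability where $y\neq0$. By (15), $Dz$ vanishes on the kernel of $\Phi=\Phi(z)$. Therefore $Dz=-P_0\Phi$ for a unique matrix $P_0$, and $\langle P_0v,v\rangle\ge\lambda\|P_0v\|^2$ for all $v$. Define

$$\Lambda=\operatorname{diag}\big(\|y\|I_n,\ \sqrt{2-\|x\|^2}\,I_m\big),\quad P=\Lambda P_0\Lambda,\quad W=\tfrac12(P-P^\top),\quad \psi=\operatorname{tr}P+\|W\|.$$

The function $\psi$ is bounded. The symmetric part of $P$ is positive semidefinite, so $\|P\|\le\psi$.

Put $\chi(\omega)=\|y(\omega)\|^2$. We have $\Lambda Dz=-P\Lambda^{-1}\Phi$, $\|\Lambda^{-1}\Phi\|\le\sqrt3$ and $\Lambda\succeq\|y\|I$. Consequently

$$\|y\|\,\|Dz\|\lesssim\psi,\qquad\|\nabla\chi\|\lesssim\psi.\tag{16}$$

On $\{y=0\}$ set $P=W=0$ and $\psi=0$. Since $Dy=0$ almost everywhere on this set, (16) and the derivative estimates below hold trivially there.

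Finally, let

$$V(z)=(yx^\top,\,2y)\in\Omega,\qquad h(\omega)=\sup_{x\in X}\|Gx\|+2\|g\|.$$

For $z\in D$ we have $\|V(z)\|^2\le5$ and $|\langle V(z),\omega\rangle|\le h(\omega)$. The function $h$ is $\sqrt5$-Lipschitz, and $\mathbb Eh\lesssim\kappa$ by Lemma 2.2(v).

**CLAIM A:** For $s>0$, the map $\Psi(\omega)=\omega-sV(z(\omega))$ is injective.

*Proof of CLAIM.* For $z,z'\in D$, direct expansion gives

$$\begin{aligned}&\langle\Phi(z')(V(z)-V(z')),\,z-z'\rangle\\&\quad=\langle y,y'\rangle(\|x\|^2+\|x'\|^2)-\langle x,x'\rangle(\|y\|^2+\|y'\|^2)+2\|y-y'\|^2\\&\quad=\frac{\|y\|^2+\|y'\|^2}2\|x-x'\|^2+\Big(2-\frac{\|x\|^2+\|x'\|^2}2\Big)\|y-y'\|^2.\end{aligned}$$

If $\Psi(\omega)=\Psi(\omega')$, then $\omega-\omega'=s(V(z)-V(z'))$, and (15) makes this expression nonpositive. So $y=y'$, and either $x=x'$ or $y=0$. In both cases $V(z)=V(z')$, whence $\omega=\omega'$.

**CLAIM B:** $\mathbb E\psi\lesssim\kappa$.

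*Proof of CLAIM.* Differentiating $V$ gives

$$\Phi(z)V'(z)=\begin{pmatrix}\|y\|^2I&xy^\top\\-yx^\top&(2-\|x\|^2)I\end{pmatrix}=\Lambda(I+\Theta)\Lambda,\tag{17}$$

where $\Theta$ is skew, has rank at most two, and satisfies $\|\Theta\|\le1$. Since $D\Psi=I+sV'P_0\Phi$, Sylvester's determinant identity yields

$$\det D\Psi=\det\big(I+sP(I+\Theta)\big)=\det(I+\Theta)\,\det\big((I+\Theta)^{-1}+sP\big).$$

The first factor on the right is at least one. The symmetric part of $(I+\Theta)^{-1}$ is $H=(I+\Theta^\top\Theta)^{-1}\preceq I$, and $\det H\ge1/4$ by the rank bound. Its skew part $\Theta_1$ has norm at most $1/2$. Lemma 2.3 now gives

$$\det D\Psi\ge\tfrac14\big(1+\|sW+\Theta_1\|^2\big)\ge\tfrac15s^2\|W\|^2.$$

Let $\varphi$ be the Gaussian density on $\Omega$. By CLAIM A and the area formula for Lipschitz maps,

$$1\ge\int\varphi(\Psi(\omega))\det D\Psi(\omega)\,d\omega\ge\tfrac15s^2e^{-5s^2/2}\;\mathbb E\big[\|W\|^2e^{-sh}\big].$$

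Take $s=1/\kappa\le1$. Lemma 2.2(ii) gives $\mathbb Ee^{sh}\lesssim1$. By Cauchy–Schwarz, $\mathbb E\|W\|\lesssim\kappa$.

For the trace, (17) shows that $\operatorname{tr}D(V\circ z)=-\operatorname{tr}P-\operatorname{tr}(W\Theta)$, and $|\operatorname{tr}(W\Theta)|\le2\|W\|$. Integration by parts gives $\mathbb E\operatorname{tr}P\le\mathbb Eh+2\,\mathbb E\|W\|\lesssim\kappa$.

**CLAIM C:** Fix $\omega$ and $s>0$ with $U_s\chi(\omega)>0$. Put

$$r=\sqrt{1-e^{-2s}},\qquad\bar z=\frac{U_s(\chi z)(\omega)}{U_s\chi(\omega)}.$$

If $\|\zeta\|\le r/4$ and $z'=(x',y')=z(\omega+\zeta)$, then

$$\|y'\|\;U_s\chi(\omega)\;\|z'-\bar z\|\lesssim r\big(U_s\psi(\omega)+h(\omega)\big).\tag{18}$$

*Proof of CLAIM.* Keeping $z'$ fixed, define a Lipschitz vector field on $\Omega$ by

$$N(\cdot)=\chi(\cdot)\,\Phi(z')^*\big(z(\cdot)-z'\big).$$

We first show that

$$\|DN\|+|\operatorname{tr}DN|\lesssim\psi\quad\text{almost everywhere}.\tag{19}$$

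Differentiating $\chi$ contributes a matrix of rank at most one, whose norm and trace are bounded by (16). The other term is $\chi\Phi(z')^*Dz$, whose norm is also bounded by (16). Its trace equals $-\operatorname{tr}\big(\chi P_0\,\Phi(z)\Phi(z')^*\big)$, where

$$\Phi(z)\Phi(z')^*=\begin{pmatrix}\langle y,y'\rangle I&-x'y^\top\\-y'x^\top&(1+\langle x,x'\rangle)I\end{pmatrix}.$$

The matrix $\chi P_0=(\|y\|\Lambda^{-1})P(\|y\|\Lambda^{-1})$ has nonnegative diagonal entries, and its trace and norm are at most $\psi$. The diagonal blocks above therefore contribute at most $2\psi$ in absolute value. The two off-diagonal blocks have rank at most one and contribute at most $2\psi$ together. This proves (19).

Let $Y=e^{-s}\omega+r\xi$. Applying (15) to $Y$ and $\omega+\zeta$ gives

$$\langle r\xi-\zeta,\,N(Y)\rangle\le(1-e^{-s})\langle\omega,N(Y)\rangle\le2r^2h(\omega).\tag{20}$$

The last step uses $1-e^{-s}\le r^2$ and

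$$\langle\Phi(z')\omega,z-z'\rangle=y'^\top Gx-y^\top Gx'+\langle g,y-y'\rangle.$$

Put $\bar N=\mathbb EN(Y)=U_s\chi(\omega)\,\Phi(z')^*(\bar z-z')$. Choose a unit vector $e$ with $\bar N=\|\bar N\|e$, and use the weight $\varpi=1+\sin\langle\xi,e\rangle\in[0,2]$. We have $\mathbb E\varpi=1$ and $\mathbb E[\varpi\langle\xi,e\rangle]=\exp(-1/2)$, so

$$\mathbb E\big[\varpi\langle r\xi-\zeta,\bar N\rangle\big]\ge\big(\exp(-\tfrac12)-\tfrac14\big)r\|\bar N\|\ge\tfrac13r\|\bar N\|.\tag{21}$$

By Lemma 2.2(iii) and (19), $\mathbb E|\langle v,N(Y)-\bar N\rangle|\lesssim r\|v\|U_s\psi(\omega)$ for every fixed $v$. Integration by parts gives

$$\mathbb E\big[\varpi\langle\xi,N(Y)-\bar N\rangle\big]=r\,\mathbb E\big[\varpi\operatorname{tr}DN(Y)\big]+\mathbb E\big[\cos\langle\xi,e\rangle\,\langle e,N(Y)-\bar N\rangle\big].$$

Therefore

$$\big|\mathbb E\big[\varpi\langle r\xi-\zeta,N(Y)-\bar N\rangle\big]\big|\lesssim r^2U_s\psi(\omega).\tag{22}$$

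Multiply (20) by $\varpi$, take expectations, and use (21) and (22). This gives $\|\bar N\|\lesssim r(U_s\psi(\omega)+h(\omega))$, and (18) follows from (14).

**CLAIM D:** Inequality (8) holds outside a set of measure $\lesssim\kappa/t$.

*Proof of CLAIM.* Let $\tau_j=2^{-j}t^{-2}$ for $j\ge0$, and put

$$\Xi=\sum_{j\ge0}\frac1{\tau_j}\int_{\tau_j}^{2\tau_j}|U_s\chi-\chi|\,ds.$$

Lemma 2.2(iii), (16) and CLAIM B give $\mathbb E\Xi\lesssim\kappa\sum_j\sqrt{\tau_j}\lesssim\kappa/t$. By Lemma 2.2(iv) and Markov's inequality, outside a set of measure $\lesssim\kappa/t$ we have

$$\mathcal M\psi(\omega)\le t,\qquad h(\omega)\le t,\qquad\Xi(\omega)\le1/400.$$

Fix such an $\omega$ with $\|y(\omega)\|\ge1/8$, and fix $\zeta\neq0$ with $\|y(\omega+\zeta)\|\ge1/8$. If $\|\zeta\|>1/(4t)$, then (8) holds because $D$ is bounded. Otherwise choose $j$ with $\tau_j/2<16\|\zeta\|^2\le\tau_j$.

The average of $U_s\psi(\omega)/t+400\,|U_s\chi(\omega)-\chi(\omega)|$ over $s\in[\tau_j,2\tau_j]$ is at most $3$. So some $s$ in this interval satisfies

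$$U_s\psi(\omega)\le3t,\qquad U_s\chi(\omega)\ge\tfrac1{64}-\tfrac3{400}\ge\tfrac1{128}.$$

Since $s\le1/2$, we have $s\le r^2\le2s$, and thus $4\|\zeta\|\le r\le12\|\zeta\|$. Apply CLAIM C to $\zeta$ and to $0$. The point $\bar z$ is the same in both cases, so the triangle inequality gives (8). ∎

### Proof of Theorem 3.3

*Normalization.* Replace $X$ by its closed convex hull. Replace $F$ by a maximal monotone extension of its restriction to $X\times\mathbb R^m$, with domain in that set. If the restriction is empty, there is nothing to prove. These changes can only enlarge the set of data for which the conclusion fails. That set is now the projection of a $\sigma$-compact set, hence Borel.

By conditioning on independent surplus Gaussian noise, we may assume $\sigma_1=\sigma$ and $\sigma_2=\sigma R$. Absorb the fixed part of the data into $F$.

Change variables to $(x/R,\ y/(4S))$, and divide the two components of the operator by $4S\sigma$ and $R\sigma$. This multiplies the monotonicity pairing by $(4RS\sigma)^{-1}$, so maximal monotonicity is preserved. The operator becomes $F_\omega=F+\Phi(\cdot)\omega$, with $R=1$.

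It suffices to prove the following for $t\ge2$. Outside a set of measure $\lesssim\kappa/t$, each zero $z^*$ of $F_\omega$ with $1/4\le\|y^*\|\le1/2$ satisfies

$$\min\{1,\|z-z^*\|\}\lesssim t\|v\|\qquad(v\in F_\omega z).\tag{23}$$

Indeed, undoing the scaling turns (23) into (9) with a constant $\lesssim t/\sigma$. Values $t<2$ are covered by enlarging $c_0$, since $\kappa\ge1$.

*Points with $1/8\le\|y\|\le1$.* We may assume that the restriction $F|_D$ is nonempty. Let $F'$ be a maximal monotone extension of it with domain in $D$. Apply Lemma 3.2 to $F'+I/k$, and denote the solution map by $z_k=(x_k,y_k)$. By Fatou's lemma, outside a set of measure $\lesssim\kappa/t$, the conclusion of Lemma 3.2 holds for infinitely many $k$.

For fixed $G$, the pairs $(g,-y)$ arising from zeros of $F'+\Phi(\cdot)\omega$ form a monotone relation. By Lemma 2.1(iii) and Fubini's theorem, for almost every $\omega$ all these zeros have the same $y$-component. Every cluster point of $z_k(\omega)$ is such a zero, and so is $z^*$. Hence $y_k(\omega)\to y^*$, and $\|y_k(\omega)\|\ge1/8$ for large $k$.

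Let $v\in F_\omega z$ with $1/8\le\|y\|\le1$. By (14), there is $\zeta$ with

$$\Phi(z)\zeta=-(v+z/k),\qquad\|\zeta\|\le24\,\|v+z/k\|.$$

Then $z=z_k(\omega+\zeta)$. So $\|z-z_k(\omega)\|\lesssim t\|v+z/k\|$ along the infinite set of indices found above. The same estimate applies to $(z^*,0)$. Adding the two and letting $k\to\infty$ gives

$$\|z-z^*\|\lesssim t\|v\|.\tag{24}$$

*Other points.* Let $v\in F_\omega z$ with $\|y\|\notin[1/8,1]$. For $\epsilon>0$ and $\tau\in[0,1]$, define $z_\tau$ by

$$\tau\big(v+\epsilon(z-z^*)\big)\in F_\omega z_\tau+\epsilon(z_\tau-z^*).$$

By Lemma 2.1(ii), this is a continuous path from $z^*$ to $z$ in $X\times\mathbb R^m$. At some $\tau$ we have $\|y_\tau\|\in\{1/8,1\}$, and then $1/8\le\|z_\tau-z^*\|\le3$. Applying (24) to $z_\tau$ gives

$$1\lesssim t\big(\|v\|+\epsilon\|z-z^*\|+3\epsilon\big).$$

Letting $\epsilon\to0$ proves (23). ∎

### Proof of Proposition 3.4

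By scaling, take $R=S=\sigma=1$. Suppose $n\ge m$. Let $F$ be the normal cone to $n^{-1/2}[-1,1]^n\times\{e_1\}$, and put $\xi=G^\top e_1$. Almost surely the solution is $y^*=e_1$, $x^*=-n^{-1/2}\operatorname{sign}\xi$.

Replacing $x_i^*$ by $0$ gives a point at distance $n^{-1/2}$ with residual $(\xi_ie_i,0)$. Thus (9) fails when $\min_i|\xi_i|<1/(t\sqrt n)$. This event has probability $\gtrsim\min\{1,\sqrt n/t\}$.

If $m>n$, use the normal cone to $\{0\}\times m^{-1/2}[-1,1]^m$ and argue in the same way with $g$. ∎

### Proof of Corollary 3.6

Take $F(x,y)=(Ax+Bx)\times Q^{-1}y$. If $p\in Tx$ and $y=Q(Mx-b)$, then $(p,0)\in F_{M,b}(x,y)$.

Apply Theorem 3.3 for each $j\ge0$, with $S_j=2^j\rho$ and $t_j=2^{j+1}c_0\kappa/(\sigma\delta)$. The failure probabilities sum to at most $\delta$. Choose $j$ with $S_j\le\|y^*\|\le2S_j$. Since $\|x-x^*\|\le2R$, inequality (9) gives

$$\|x-x^*\|\le2R\,t_j\|p\|/S_j=K\|p\|.\qquad∎$$

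### Proof of Theorem 3.8

In this proof, implied constants may depend on $\mu$ and $\eta$. Fix $x$ and $p\in Tx$, and put

$$d_k=x^k-x^{k-1},\qquad e_k=\gamma_{k-1}(Bx^k-Bx^{k-1}),\qquad n_k=\|x^k-x\|^2,$$

$$\Delta_k=\|d_{k+1}\|^2+\|d_k\|^2+\|d_{k-1}\|^2,\qquad\nu=\tfrac12\gamma_1L_2(1+\theta).$$

*The energy inequality.* By (11), some $a^{k+1}\in Ax^{k+1}$ satisfies

$$\gamma_k(a^{k+1}+Bx^{k+1}+Cv^k)=-d_{k+1}+\alpha d_k+\beta d_{k-1}+e_{k+1}-e_k.\tag{25}$$

Take the inner product with $2(x^{k+1}-x)$. On the left, use the monotonicity of $A+B$ and the following consequence of cocoercivity:

$$2\gamma_k\langle Cv^k-Cx,x^{k+1}-x\rangle\ge-\tfrac12\gamma_kL_2\|d_{k+1}-\theta d_k\|^2\ge-\nu\big(\|d_{k+1}\|^2+\theta\|d_k\|^2\big).$$

On the right, use $2\langle d_j,x^{k+1}-x\rangle=n_j-n_{j-1}+\|d_j\|^2+2\langle d_j,x^{k+1}-x^j\rangle$. With $\Pi_k=n_k-\alpha n_{k-1}-\beta n_{k-2}-2\langle e_k,x^k-x\rangle$, we obtain

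$$\begin{aligned}&\Pi_{k+1}-\Pi_k+2\gamma_k\langle p,x^{k+1}-x\rangle\\&\quad\le-(1-\nu)\|d_{k+1}\|^2+(\alpha+\theta\nu)\|d_k\|^2+\beta\|d_{k-1}\|^2\\&\qquad+2\alpha\langle d_k,d_{k+1}\rangle+2\beta\langle d_{k-1},d_k+d_{k+1}\rangle-2\langle e_k,d_{k+1}\rangle\\&\quad\le-(1-\alpha-|\beta|-\mu-\nu)\|d_{k+1}\|^2+(2\alpha+|\beta|+\theta\nu)\|d_k\|^2+|\beta|\|d_{k-1}\|^2+\|e_k\|^2/\mu.\end{aligned}$$

Define

$$\mathcal E_k=\Pi_k+\frac{\|e_k\|^2}\mu+\Big(2\alpha+2|\beta|+\theta\nu+\frac\eta2\Big)\|d_k\|^2+\Big(|\beta|+\frac\eta4\Big)\|d_{k-1}\|^2.$$

Then

$$\mathcal E_{k+1}+2\gamma_k\langle p,x^{k+1}-x\rangle\le\mathcal E_k-\frac\eta4\Delta_k+\frac{\|e_{k+1}\|^2}\mu-\Big(\mu+\frac\eta4\Big)\|d_{k+1}\|^2.\tag{26}$$

We have $n_{k-1}\le2n_k+2\|d_k\|^2$ and $2\langle e_k,x^k-x\rangle\le\mu n_k+\|e_k\|^2/\mu$. Also $2\alpha+\mu<2/3$ and $|\beta|<1/3$. Hence

$$\mathcal E_k\ge\tfrac13n_k+\tfrac\eta4\big(\|d_k\|^2+\|d_{k-1}\|^2\big),\qquad\mathcal E_1\le\tfrac43n_1.\tag{27}$$

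*Boundedness and part (i).* Take $(x,p)=(x^*,0)$. Call $k$ *regular* if $\|e_j\|^2\le\mu(\mu+\eta/4)\|d_j\|^2$ for $j=k$ and $j=k+1$.

The step-size rule gives $\|e_j\|\le\mu(\gamma_{j-1}/\gamma_j)\|d_j\|$. A violation at $j$ therefore forces $(\gamma_{j-1}/\gamma_j)^2>1+\eta/(4\mu)$. So the number of irregular indices is at most

$$I_0=\frac{4\log(\gamma_1/\gamma)}{\log(1+\eta/(4\mu))}.$$

For every $k$ we have $\|e_k\|\le\gamma_1L_1\|d_k\|$. Compare (11) with $x^*=J_{\gamma_kA}(x^*-\gamma_k(B+C)x^*)$. Nonexpansiveness and (27) give $\|d_{k+1}\|^2\lesssim(1+\gamma_1L_1)^2\mathcal E_k$. By (26), $\mathcal E_{k+1}\le c_1\mathcal E_k$ for some $c_1=c_1(\mu,\eta,\gamma_1L_1)\ge1$.

For regular $k$, (26) gives $\mathcal E_{k+1}\le\mathcal E_k-\eta\Delta_k/4$. The iterates thus lie in the stated ball, with $\Gamma=4(2c_1)^{I_0}$.

For regular $k$, (25) also shows that $Tx^{k+1}$ contains an element of norm $\lesssim\sqrt{\Delta_k}/\gamma$. By (4),

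$$\mathcal E_{k+1}\lesssim n_{k+1}+\Delta_k\lesssim(1+K/\gamma)^2\Delta_k.$$

Hence $\mathcal E_{k+1}\le\varrho\,\mathcal E_k$, where $\varrho=(1+c/(1+K/\gamma)^2)^{-1}\ge1/2$. Counting the irregular indices gives $\mathcal E_k\le(2c_1)^{I_0}\varrho^{k-1}\mathcal E_1$, and (i) follows from (27).

*Part (ii).* Now $\gamma_k=\gamma$ and all indices are regular. Summing (26) and using (27) gives

$$\langle p,\bar x-x\rangle\le\frac{\|x^1-x\|^2}{\gamma N}\qquad(p\in Tx).$$

Choose $x=J_{KT}(\bar x)$ and $p=(\bar x-x)/K$, and put $s=\|\bar x-x\|$. Since $\|x-x^*\|\le\|\bar x-x^*\|$, the point $x$ lies in the ball, and (4) gives $\|x-x^*\|\le s$.

The displayed inequality yields $s\le(\|x^1-x^*\|+s)/5$. Therefore $\|\bar x-x^*\|\le2s\le\frac12\|x^1-x^*\|$. ∎

## References

[1] The source manuscript, on a generalized inertial forward-reflected-backward algorithm for three-operator monotone inclusions and its application to extreme learning machines.

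[2] A. Agarwal, S. Negahban, M. Wainwright, Fast global convergence of gradient methods for high-dimensional statistical recovery, *Ann. Statist.* 40 (2012).

[3] G. Alberti, L. Ambrosio, A geometrical approach to monotone functions in $\mathbb R^n$, *Math. Z.* 230 (1999).

[4] L. Ambrosio, E. Bruè, D. Trevisan, Lusin-type approximation of Sobolev by Lipschitz functions, in Gaussian and $RCD(K,\infty)$ spaces, arXiv:1712.06315.

[5] A. Shaposhnikov, A note on Lusin-type approximation of Sobolev functions on Gaussian spaces, *J. Funct. Anal.* 280 (2021).

[6] I. Anagnostides, T. Sandholm, Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis, arXiv:2410.21636.

[7] D. Applegate, O. Hinder, H. Lu, M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, *Math. Program.* 201 (2023).

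[8] F. Areces, J. Duchi, M. Sommers, Random tilts to find stationary points in stochastic convex optimization, arXiv:2609.17798.

[9] L. Briceño-Arias, D. Davis, Forward-backward-half forward algorithm for solving monotone inclusions, *SIAM J. Optim.* 28 (2018).

[10] H. Bauschke, P. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[11] D. Cortild, C. Cartis, From worst-case to smoothed complexity in continuous optimization, arXiv:2611.14282.

[12] M. Friedlander, Smoothed analysis of stability radii over 0/1 polytopes, arXiv:2611.01584.

[13] U. Krengel, *Ergodic Theorems*, de Gruyter, 1985.

[14] Y. Li, Y. Singer, The well-tempered Lasso, *ICML*, 2018.

[15] Z.-Q. Luo, P. Tseng, Error bounds and convergence analysis of feasible descent methods: a general approach, *Ann. Oper. Res.* 46 (1993).

[16] Y. Malitsky, M. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, *SIAM J. Optim.* 30 (2020).

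[17] F. Mignot, Contrôle dans les inéquations variationelles elliptiques, *J. Funct. Anal.* 22 (1976).

[18] S. Oymak, B. Recht, M. Soltanolkotabi, Sharp time–data tradeoffs for linear inverse problems, *IEEE Trans. Inform. Theory* 64 (2018).

[19] G. Pisier, Probabilistic methods in the geometry of Banach spaces, Lecture Notes in Math. 1206, Springer, 1986.

[20] R. T. Rockafellar, Generic linear convergence through metric subregularity in a variable-metric extension of the proximal point algorithm, *Comput. Optim. Appl.* 86 (2023).

[21] A. Sankar, D. Spielman, S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, *SIAM J. Matrix Anal. Appl.* 28 (2006).

[22] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[23] Z. Xiong, High-probability polynomial-time complexity of restarted PDHG for linear programming, preprint, 2025.

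[24] Z. Zhou, A. M.-C. So, A unified approach to error bounds for structured convex optimization problems, *Math. Program.* 165 (2017).
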